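# Partially Interpretable Trees from Queries: For Independent Features, Depth Need Not Grow with Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially interpretable decision tree predicts on some inputs and defers the rest to a black box. Its predictions should have short explanations and should rarely be wrong. For general black boxes, existing efficient methods put these goals in conflict: their guarantee for excess error $\delta$ needs depth polynomial in $1/\delta$.

We remove this conflict when the features are independent and the learner can sample from regions of its choice. If the aim is to explain the black box itself, this only requires evaluating it. For any black box and any given price of deferral, we match the best tree of depth $d$ up to a factor $1+\varepsilon$ and an additive term $\delta$. Our tree has depth $\mathrm{poly}(d,1/\varepsilon)$, independent of $\delta$ and of the number $n$ of features. Each explanation is computed in time $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$.

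For binary features drawn from a mixture of $m$ product distributions, a single greedy tree of depth $\mathrm{poly}(d,1/\varepsilon,\log(m/\delta))$ gives the same guarantee at all prices at once. Finally, we prove two limits. One tree for all prices cannot have depth independent of $\delta$. And under the quasi-polynomial planted clique hypothesis, the factor $1+\varepsilon$ cannot be removed.

## 1 Introduction

Partially interpretable models use a simple model where it is reliable and a black box elsewhere (Wang and Lin, 2021; Frost et al., 2024). Schwartz, Berton and van Erven (2026) study the case where the simple model is a decision tree. They minimize the risk plus $\lambda$ times the probability of deferring, either by exact search or by greedy growth. They also show that relabeling a good ordinary tree comes within about $1/8$ of the optimum, provided the accuracy of the black box is homogeneous.

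This leaves open whether any efficient method can compete with exact search. Search over trees of depth $d$ on $n$ binary features takes time $n^{O(d)}$, and the greedy criteria fail on parities.

The question matters most when $\lambda$ is small. With a perfect black box, a leaf should predict only if its error rate is at most $\lambda$. Explanations that are right $99.9\%$ of the time therefore call for $\lambda=10^{-3}$. Since deferring everything costs only $\lambda$, a guarantee with additive error $\delta$ says nothing unless $\delta<\lambda$.

The closest efficient method that we know is that of Blanc, Lange and Tan (2022), for uniform binary features and no deferral. Given queries to any black box, it achieves error $O(\mathrm{opt})+\delta$ with depth $O(d^3/\delta^3)$ and polynomial time per input. Each further digit of precision multiplies this bound by a thousand. We show that the depth need not depend on $\delta$ at all.

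**New algorithms.** Both of our algorithms sample from regions that they choose (Section 2.2). Both achieve objective value $(1+\varepsilon)\,\mathrm{opt}+\delta$ in polynomial time per input, with no assumption on the black box.

In Section 3 we introduce a splitting criterion that examines the distribution of the *errors* of each action. For independent binary features, it grows one tree of depth $O(d^3\varepsilon^{-3}\log^2(1/\delta))$ that can be relabeled for every $\lambda$ (Theorem 1). For a mixture of $m$ product distributions, the additional depth is only logarithmic in $m$.

In Section 4 we remove the dependence on $\delta$ for a given $\lambda$ and independent features, which may be binary or continuous (Theorem 2). The same criterion identifies a small pool of features to which exact search can be restricted. Both theorems appear to be new even for ordinary trees under the uniform distribution.

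**Limits.** In Section 5 we show that no single tree for all $\lambda$ can have depth independent of $\delta$ (Proposition 4). We also show that a purely additive guarantee at depth $\mathrm{poly}(d,\log(1/\delta))$, in polynomial time, would detect planted cliques in $N$-vertex graphs in time $N^{O(\log\log N)}$ (Theorem 3).

**Further related work.** Greedy trees have guarantees under a weak learning assumption (Kearns and Mansour, 1999) and for monotone targets (Blanc, Lange and Tan, 2020b). Depth polylogarithmic in $1/\delta$ is known when the target is exactly a small tree (Blanc, Lange and Tan, 2020a). Soltani Moakhar et al. (2026) study influence-based splitting on product spaces.

For arbitrary targets under the uniform distribution, Gopalan, Kalai and Klivans (2008) compete with $s$-leaf trees in time $\mathrm{poly}(n,s,1/\delta)$ using queries, but do not output a tree. Blanc, Lange, Qiao and Tan (2022) output a tree of the same size, in time quasi-polynomial in $1/\delta$. Heile et al. (2026) study sequences of deferring trees.

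Our proofs use several existing ideas. Lemma 1 combines the hybrid argument of O'Donnell, Saks, Schramm and Servedio (2005) with noise smoothing, as in Blanc, Lange and Tan (2022). The potential in Lemma 2 is built from the slack in Shearer's inequality (Chung et al., 1986), and conditioning to reduce dependence is familiar from Raghavendra and Tan (2012). Lemma 3 is a variant of the entropic proof of Chang's inequality (Impagliazzo, Moore and Russell, 2014). Restricting exact search to influential features is due to Blanc, Lange, Qiao and Tan (2022).

## 2 Partially Interpretable Trees

### 2.1 Setting

Let $(X,Y,B)\sim P$, where $X$ has $n$ features, $Y\in\{1,\dots,K\}$ is the label, and $B$ is the prediction of the black box. Usually $B=b(X)$, but $B$ may also use information that the tree cannot see. We treat $K$ as a constant. Features are binary unless stated otherwise.

A *partially interpretable tree* $T$ splits on thresholds of single features and assigns to each leaf an *action* $a\in\{1,\dots,K,\bot\}$, where $\bot$ means deferring. The error probabilities of the actions are
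$$c_a(x)=P(Y\ne a\mid X=x)\quad(a\neq\bot),\qquad c_\bot(x)=P(Y\ne B\mid X=x).$$
The risk, the uncoverage and the Lagrangian objective are
$$R(T)=\mathbb E\,c_{T(X)}(X),\qquad U(T)=P(T(X)=\bot),\qquad \Phi_\lambda(T)=R(T)+\lambda U(T).$$
Let $\Phi^*_\lambda$ be the infimum of $\Phi_\lambda$ over trees of depth at most $d\ge1$. Given $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, we want a tree $\hat T$ with
$$\Phi_\lambda(\hat T)\le(1+\varepsilon)\,\Phi^*_\lambda+\delta.\tag{1}$$
For $\lambda=1$ deferring never helps, so this includes ordinary classification. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

### 2.2 Queries and Trees Built on Demand

A *cell* is a product of intervals, one for each feature, that has positive probability. A *query* specifies a cell $A$ and returns a fresh draw of $(X,Y,B)$ from $P(\cdot\mid X\in A)$. In the following two cases, a query costs one evaluation of the black box.

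- *Explaining a black box.* The features are independent with known marginals, and $Y=B=b(X)$. For uniform binary features, this is the membership query model of the work cited above.
- *Real labels in a naive Bayes model.* The features are independent given $Y$, with known parameters, and $B=b(X)$. We draw $Y$ from its posterior on $A$, fill in the features, and evaluate $b$.

A tree with short paths can still be too large to write down. As in Blanc, Lange and Tan (2022), we therefore build it *on demand*: a node is computed and stored when an input first reaches it. All inputs are explained by the same tree, and each explanation only requires the nodes on one path.

## 3 One Tree for All Trade-offs

### 3.1 The Splitting Criterion

Variance-based criteria have little to gain from errors that are rare and spread out, although such errors decide whether a leaf may predict. We therefore normalize the errors to a probability distribution.

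Fix $\zeta,p\in(0,1)$ and let $L=\log(3/\zeta)$. A *weight* is a function $g(x)=\mathbb E[G\mid X=x]$, where $G\in[\zeta,3]$ is a known function of $(Y,B)$. On a cell $A$, it defines the distribution
$$Q^A_g(x)=\frac{g(x)\,P(x\mid A)}{\mathbb E[g\mid A]}.$$
For $g=\zeta+c_a$, this is the distribution of the inputs on which action $a$ errs, up to the floor $\zeta$. For a cell $C\subseteq A$ we have $Q_g^C=Q_g^A(\cdot\mid C)$.

Let $\pi_i$ be the law of $X_i$ under $P(\cdot\mid A)$, and let $\pi$ be the product of these marginals. Let $S$ contain each feature independently with probability $1-p$. With $Q=Q^A_g$, the *score* of feature $i$ is
$$t_i(g,A)=\mathbb E_S\,\mathbb E_{X\sim Q}\ \mathrm{TV}\big(Q(X_i=\cdot\mid X_{S\setminus\{i\}}),\ \pi_i\big).$$
It is large if, among the errors, the feature has an unusual distribution or can be predicted from the other features. Scores can be estimated with polynomially many queries (Appendix A.1).

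**The algorithm.** Set $\zeta=\delta/4$ and $p=\varepsilon/(4(K+1)d)$. We use $K+2$ weights: the functions $g_a=\zeta+c_a$ and the constant $1$.

1. At a node $A$ of depth less than $D$, estimate all scores to within $p/4$.
2. If some estimate of $t_i(g,A)$ exceeds $3p/4$, split on $i$ and *charge* the node to $g$. Otherwise make $A$ a leaf. Nodes of depth $D$ are also leaves.
3. At each leaf, estimate every $\mathbb E[c_a\mid A]$ to within $\zeta/2$.

For any $\lambda$, let $\hat T_\lambda$ label each leaf with the action of smallest estimated cost, where $\lambda$ is added to the cost of deferring.

**Theorem 1.** *Suppose that $X\in\{0,1\}^n$ is a mixture of at most $m$ product distributions, and let the law of $(Y,B)$ given $X$ be arbitrary. For a suitable depth*
$$D=O\Big(\frac{d^2}{\varepsilon^2}\,\log\frac1\delta\,\Big(\frac d\varepsilon\log\frac1\delta+\log m\Big)\Big),$$
*with probability at least $0.99$, the trees $\hat T_\lambda$ satisfy (1) for all $\lambda\ge0$ simultaneously. Each node takes $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$ queries and time.*

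The algorithm needs the bound $m$, but not the components of the mixture. Independent features have $m=1$, and naive Bayes models have $m=K$.

The theorem controls the whole trade-off curve. Let $\gamma(u)$ be the least risk at uncoverage at most $u$ in the convex hull of the labelings of our tree. Let $\gamma^*(u)$ be the same quantity for all trees of depth at most $d$. Linear programming duality gives $\gamma(u)\le\sup_{\lambda\ge0}\{\Phi_\lambda(\hat T_\lambda)-\lambda u\}$, and $\Phi^*_\lambda\le\gamma^*(u)+\lambda u$ for all $\lambda$ and $u$. Hence
$$\gamma\big((1+\varepsilon)u\big)\le(1+\varepsilon)\gamma^*(u)+\delta.$$
At the price of a deeper tree and queries, both the $1/8$ and the inhomogeneity term of Schwartz et al. disappear.

Under the uniform distribution, cutting an $s$-leaf tree at depth $\lceil\log_2(s/\delta)\rceil$ changes it on mass at most $\delta$. So depth $\mathrm{polylog}(s/\delta)/\varepsilon^3$ also suffices to compete with all $s$-leaf trees.

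### 3.2 Proof of Theorem 1

We use two lemmas, which are proved in Appendix A. The first says that features with small scores cannot distinguish the errors from $\pi$, even when they are read adaptively.

**Lemma 1.** *Let the features take finitely many values. Suppose that $F$ can be computed by adaptively reading at most $d$ features, all of which satisfy $t_i(g,A)\le p$. Then the laws of $F(X)$ under $Q^A_g$ and under $\pi$ are within $2dp$ in total variation.*

The second says that every split with a large score uses up a potential of logarithmic size. Define
$$W_g(A)=\mathbb E_S H(X_S)-(1-p)H(X)+p\log\frac3{\mathbb E[g\mid A]},$$
where the entropies are taken under $Q^A_g$.

**Lemma 2.** *Under the assumption of Theorem 1, $0\le W_g(A)\le L+p\log m$. Moreover, for every feature $i$,*
$$\sum_vQ^A_g(X_i=v)\,W_g(A\cap\{x_i=v\})\le W_g(A)-2p\,t_i(g,A)^2.$$

We condition on all estimates being accurate and regard the resulting tree as fixed. Set
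$$h=\Big\lceil\frac{4(L+p\log m)}{p^3}\Big\rceil,\qquad j=\Big\lceil\log_2\frac{3(K+2)}{\zeta^2}\Big\rceil,\qquad D=(K+2)jh.$$

*Few inputs reach depth $D$.* Fix a weight $g$, and draw $X$ from the distribution $Q_g$ that it defines at the root. By Lemma 2, $W_g$ is a nonnegative supermartingale along the path of $X$. At a node charged to $g$, the score is at least $p/2$, so $W_g$ drops by at least $p^3/2$ in expectation.

From any starting node, the expected number of further charges to $g$ is therefore at most $h/2$. By Markov's inequality, $h$ further charges occur with probability at most $1/2$. Restarting after every $h$ charges shows that $jh$ charges occur with $Q_g$-probability at most $2^{-j}$.

A path of length $D$ has at least $jh$ charges to some weight, and $P\le(3/\zeta)Q_g$. Hence the leaves of depth $D$ have total $P$-mass at most $(K+2)(3/\zeta)2^{-j}\le\zeta$.

*No shallow tree improves much on the other leaves.* Let $A$ be a leaf of depth less than $D$, so that all its scores are at most $p$. Fix $\lambda$ and a tree $T$ of depth at most $d$. Let $\phi_A$ be the objective of $T$ conditional on $A$, and let $v_A$ be that of the best single action. Then
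$$\phi_A+\zeta=\sum_a\mathbb E[g_a\mid A]\,Q^A_{g_a}(T=a)+\lambda\,Q^A_1(T=\bot).$$
By Lemma 1, each probability of an event $\{T=a\}$ on the right is at least $(\pi(T=a)-2dp)_+$. It follows that
$$\phi_A+\zeta\ge(v_A+\zeta)\sum_a\big(\pi(T=a)-2dp\big)_+\ge(v_A+\zeta)\Big(1-\frac\varepsilon2\Big),$$
and hence $v_A\le(1+\varepsilon)\phi_A+\zeta$.

We now average over the leaves. Those of depth $D$ have $v_A\le1$ and contribute at most $\zeta$. Choosing actions from estimates costs at most another $\zeta$. Thus $\Phi_\lambda(\hat T_\lambda)\le(1+\varepsilon)\Phi_\lambda(T)+3\zeta$, which proves (1). ∎

## 4 Depth Independent of the Precision

We now state the main result.

**Theorem 2.** *Suppose that the features are independent, and that each is either binary or real-valued with a known continuous distribution function. Let the law of $(Y,B)$ given $X$ be arbitrary. Given $\lambda\in[0,1]$, an algorithm builds on demand a tree of depth $\mathrm{poly}(d,1/\varepsilon)$ that satisfies (1) with probability at least $0.99$. Each node takes $\mathrm{poly}(n,d,1/\varepsilon,1/\delta)$ queries and time.*

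*For binary features, the depth is $O\big(d^7(d+\log\frac1\varepsilon)^2/\varepsilon^3\big)$. It is at most $d^3$ whenever*
$$\log\frac1\delta\ \ge\ d^3+d^2\log\frac2\varepsilon.\tag{2}$$

To interpret this, let $Y=B=b(X)$. Suppose that some depth-$d$ tree defers a fraction $u$ of the inputs and agrees with $b$ on all the others. For any $\kappa\in(0,1)$, take $\lambda=\kappa/3$ and $\delta=\lambda\kappa$. Then (1) gives
$$U(\hat T)\le(1+\varepsilon)u+\kappa,\qquad R(\hat T)\le\kappa.$$
The bound on the length of the explanations does not depend on $\kappa$, however complicated $b$ is on the deferred inputs. Higher precision is paid for in computation.

### 4.1 Proof of Theorem 2

We treat binary features here and continuous features in Appendix B.3. The two lemmas are proved in Appendix B. The first shows that few features can have a large score.

**Lemma 3.** *If the features are independent and take finitely many values, then $\sum_it_i(g,A)^2\le L/(2p)$ for every weight $g$ and cell $A$.*

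In this section we include the price in the weights:
$$g_a=\zeta+c_a+\lambda\,\mathbb I[a=\bot].$$
The *cost* of a tree $T$ on a cell $A$ is $\mathbb E[g_{T(X)}(X)\mid A]$. Let $\mathrm{opt}(A)$ be the least cost of a tree of depth at most $d$, and let $v(A)$ be the least cost of a single action.

**Lemma 4.** *Suppose that the features are independent and take at most $N$ ordered values. Given a cell $A$ and $\eta\in(0,1)$, one can find a tree of depth at most $d$ whose cost on $A$ is at most*
$$\mathrm{opt}(A)+\eta\,v(A).$$
*This takes $(2^dNL/\eta)^{O(d^2)}\,\mathrm{poly}(n,1/\zeta,\log(1/\xi))$ queries and time, where $\xi$ is the failure probability.*

The error here is relative to the *cheapest* action on $A$, although the optimal tree may use actions that are far more expensive on average. Even so, $1/\zeta$ enters the exponential factor only through its logarithm $L$.

Lemma 4 is also useful on its own. For binary features, $A$ the whole domain and $\zeta=\lambda\in(0,1)$, it gives a tree of the *same* depth $d$ with excess objective at most $2\eta(P(Y\ne B)+\lambda)$. By the calculation below, this takes time $2^{O(d^3)}\eta^{-O(d^2)}\mathrm{poly}(n,1/\lambda)$.

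To prove the theorem, first suppose that (2) fails. Then Theorem 1 with $m=1$ already gives the stated depth.

Now suppose that (2) holds. Set $\zeta=\delta/4$ and $\eta=\zeta^{1/d^2}$, so that $\eta\le\varepsilon/2$. Apply Lemma 4 at the root, then at each resulting leaf, and so on for $d^2$ rounds. This gives depth at most $d^3$. With $\xi=2^{-d^3-9}$, all calls succeed with probability at least $0.995$.

Let $v_r=\sum_AP(A)v(A)$, summed over the leaves after $r$ rounds. An optimal tree for the whole domain is a candidate on every leaf, so $\sum_AP(A)\,\mathrm{opt}(A)\le\Phi^*_\lambda+\zeta$. Therefore
$$v_{r+1}\le\Phi^*_\lambda+\zeta+\eta\,v_r.$$
Since $v_0\le2$, we get
$$v_{d^2}\le\frac{\Phi^*_\lambda+\zeta}{1-\eta}+2\eta^{d^2}\le(1+\varepsilon)(\Phi^*_\lambda+\zeta)+2\zeta.$$
We label the final leaves as in Section 3, with total failure probability at most $0.005$. This adds at most $\zeta$, and removing the floor from the cost subtracts $\zeta$. The objective is thus at most $(1+\varepsilon)\Phi^*_\lambda+4\zeta$, as required.

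It remains to bound the time of one call. We have $\eta^{-d^2}=1/\zeta$. Moreover, $(L/d^2)^{d^2}\le e^L$ implies $L^{d^2}\le2^{2d^3}\cdot3/\zeta$. So one call takes time $2^{O(d^3)}\mathrm{poly}(n,1/\delta)$, which is $\mathrm{poly}(n,1/\delta)$ by (2). ∎

## 5 Limits on Further Improvement

One might hope to remove the factor $1+\varepsilon$ from (1). This would have an unexpected consequence.

**Theorem 3.** *Let $X$ be uniform on $\{0,1\}^n$, $K=2$, $Y=B=b(X)$ and $\lambda=\frac12$. Suppose that, for some constant $c$ and every $b$, an algorithm builds on demand a tree of depth at most $(d+\log\frac1\delta)^c$ in time $\mathrm{poly}(n,d,1/\delta)$ per node, and that $\Phi_\lambda(\hat T)\le\Phi^*_\lambda+\delta$ with probability $0.99$. Then the random graph $G(N,\frac12)$ can be distinguished from every $N$-vertex graph with a clique of size $\lceil\log^3N\rceil$ in randomized time $N^{O(\log\log N)}$.*

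Detecting a planted clique is conjectured to need time $N^{\Omega(\log N)}$, even for much larger cliques (see Manurangsi, Rubinstein and Schramm, 2021). Since $\varepsilon=\delta$ in (1) gives an additive guarantee, the conjecture also rules out a depth polylogarithmic in $1/\varepsilon$ in Theorems 1 and 2.

One might also hope for a single tree with the advantages of both theorems. Such a tree need not exist.

**Proposition 4.** *For every $D$, there are a distribution with independent binary features and $B=Y$, and a number $\delta>0$, such that no tree of depth $D$ can be relabeled to satisfy (1) for every $\lambda\in[0,1]$, even with $d=\varepsilon=1$.*

So the price of deferral must influence the splits if the depth is to be independent of the precision. Both results are proved in Appendix C.

## 6 Conclusion

With independent features and queries, a partially interpretable tree can approach the quality of exact search at any precision, with a bound on its depth that does not depend on that precision. For binary features, growing one tree and relabeling it works at depth polylogarithmic in $1/\delta$, also for mixtures of product distributions. Neither result needs an accurate or homogeneous black box.

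**Limitations and future work.** Our polynomials are large, and the bounds are informative only when $n$ is much larger than $d$. We have not tested the criterion experimentally. Queries are a real requirement: with random examples alone, the problem includes learning sparse parities with noise. We do not know the best exponent of $d$, or whether Theorem 2 extends to mixtures with a polynomial dependence on $\log m$.

## A Supplement to Section 3

### A.1 Estimating the Scores

To draw from $Q^A_g$, query $A$ and accept with probability $G/3$. This takes at most $3/\zeta$ queries in expectation.

To estimate $t_i(g,A)$, draw $S$ and $X\sim Q_g^A$. Fixing $X_{S\setminus\{i\}}$ defines a cell $C\subseteq A$, and the conditional law in the score is a marginal of $Q^C_g$. If the feature takes $N$ values, then $O(N/p^2)$ draws estimate this marginal and $\pi_i$, each with expected total variation error at most $p/16$. The distance between the two estimates therefore has expectation within $p/8$ of the score. By Hoeffding's inequality, the average of $O(p^{-2}\log(1/\xi))$ repetitions is within $p/4$ of the score with probability $1-\xi$.

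A tree of depth $D$ has fewer than $2^{D+1}$ nodes. It therefore suffices to allow failure probability $2^{-D-8}$ at each node, including the event that rejection sampling exceeds a polynomial time limit. We may assume $m\le2^n$, so the time per node is as stated in Theorem 1.

### A.2 Proof of Lemma 1

Write $Q=Q^A_g$. Draw $X\sim Q$ and $S$ independently. Let $X'$ agree with $X$ on $S$, and draw its other coordinates independently from $\pi$. Then $F(X')=F(X)$ unless one of the features read on $X$ lies outside $S$, which has probability at most $dp$.

Fix a feature $i$, and condition on $S\setminus\{i\}$ and $X_{S\setminus\{i\}}$. Then $X'_i$ is independent of the other coordinates of $X'$, and has law
$$(1-p)\,Q(X_i=\cdot\mid X_{S\setminus\{i\}})+p\,\pi_i.$$
Hence redrawing coordinate $i$ from $\pi_i$ changes the law of $X'$ by at most $t_i(g,A)$ in total variation.

Now draw $Z\sim\pi$ independently, and let $i_1,i_2,\dots$ be the distinct features read on $Z$. Let $X^r$ be $X'$ with coordinates $i_1,\dots,i_r$ overwritten by those of $Z$. Once reading stops, set $X^r=X^{r-1}$. Then $X^0=X'$ and $F(X^d)=F(Z)$.

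Condition on the first $r-1$ answers on $Z$. If reading continues, then $i_r$ is determined and $Z_{i_r}$ is a fresh draw from $\pi_{i_r}$. So $X^{r-1}$ and $X^r$ arise by applying the same overwriting map to $X'$ and to $X'$ with coordinate $i_r$ redrawn. Their laws are therefore within $p$.

Summing over $r\le d$ shows that the laws of $F(X')$ and $F(Z)$ are within $dp$. Together with the first paragraph, this gives $2dp$. ∎

### A.3 Proof of Lemma 2

Write $Q=Q^A_g$ and $\Psi(Q)=\mathbb E_SH(X_S)-(1-p)H(X)$. Subscripts on distributions denote marginals.

*Lower bound.* The chain rule gives $H(X_S)\ge\sum_{i\in S}H(X_i\mid X_1,\dots,X_{i-1})$. Averaging over $S$ yields $\Psi(Q)\ge0$. The last term of $W_g(A)$ lies in $[0,pL]$, so $W_g(A)\geq 0$.

*Upper bound.* Suppose first that a distribution $Q'$ has density at most $e^L$ with respect to a product distribution $\nu$. Under $Q'$,
$$H(X_S)=\sum_{i\in S}\mathbb E[-\log\nu_i(X_i)]-\mathrm{KL}(Q'_S\|\nu_S).$$
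The sums cancel in $\Psi$, which leaves
$$\Psi(Q')=(1-p)\,\mathrm{KL}(Q'\|\nu)-\mathbb E_S\,\mathrm{KL}(Q'_S\|\nu_S)\le(1-p)L.$$
The distribution $P(\cdot\mid A)$ is a mixture of at most $m$ products. Let $\Theta$ index the component, and extend $Q$ to $(\Theta,X)$ by the same reweighting. Each $Q(\cdot\mid\Theta)$ has density at most $3/\zeta=e^L$ with respect to its component. Also,
$$\Psi(Q)-\mathbb E\,\Psi\big(Q(\cdot\mid\Theta)\big)=\mathbb E_SI(X_S;\Theta)-(1-p)I(X;\Theta)\le p\,I(X;\Theta)\le p\log m.$$
Hence $W_g(A)\le(1-p)L+p\log m+pL$.

*Decrease.* Conditioning on $X_i$ reduces $\Psi$ on average by
$$\mathbb E_SI(X_S;X_i)-(1-p)H(X_i)=p\,\mathbb E_SI(X_i;X_{S\setminus\{i\}}),$$
because $I(X_S;X_i)=H(X_i)$ when $i\in S$. Next,
$$\frac{\mathbb E[g\mid A,X_i=v]}{\mathbb E[g\mid A]}=\frac{Q_i(v)}{\pi_i(v)},$$
so the last term of $W_g$ decreases on average by $p\,\mathrm{KL}(Q_i\|\pi_i)$. The total decrease is $p\,s_i$, where
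$$s_i=\mathbb E_S\,\mathbb E_Q\,\mathrm{KL}\big(Q(X_i=\cdot\mid X_{S\setminus\{i\}})\,\big\|\,\pi_i\big)\ \ge\ 2\,t_i(g,A)^2\tag{3}$$
by the inequalities of Pinsker and Jensen. ∎

## B Supplement to Section 4

### B.1 Proof of Lemma 3

Here $P(\cdot\mid A)=\pi$, so $Q=Q_g^A$ satisfies $\mathrm{KL}(Q\|\pi)\le L$. Apply the chain rule, revealing first $X_S$ and then the other coordinates one by one. By convexity of the divergence, conditioning on fewer coordinates can only reduce each term. Thus
$$L\ge\sum_{i\notin S}\mathbb E_Q\,\mathrm{KL}\big(Q(X_i=\cdot\mid X_S)\,\big\|\,\pi_i\big).$$
Averaging over $S$ gives $L\ge p\sum_is_i$, with $s_i$ as in (3). The inequality in (3) completes the proof. ∎

### B.2 Proof of Lemma 4

All probabilities are conditional on $A$. Write $\nu_a(C)=\mathbb E[g_a\mathbb I_C]$, and let $a_0$ attain $v=v(A)=\min_a\nu_a(A)$. Set
$$\beta=\frac{\eta}{2^{d+2}},\qquad\omega=\frac{\eta\beta}{16},\qquad p=\frac\omega{2d}.$$

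*The pool.* For a cell $C$, estimate all scores to within $p/4$. Let $J(C)$ contain the features whose estimate exceeds $3p/4$ for some weight $g_a$. Features outside $J(C)$ have all scores at most $p$. Features inside have some score at least $p/2$, so Lemma 3 gives
$$|J(C)|\le M:=2(K+1)L/p^3.$$
A *step* from $C$ restricts one feature of $J(C)$ to an interval. Let $V$ be the union of $J(C)$ over all cells reachable from $A$ in fewer than $d$ steps. There are at most $MN^2$ steps from each cell, so $|V|\le(MN^2)^d$.

*The search.* There are at most $(2N|V|+1)^d$ cells defined by at most $d$ splits on features in $V$. Estimate every $\nu_a$ on each of them to within $\eta\zeta2^{-d}/5$, and find the best tree on $V$ by dynamic programming. The time is as claimed. Since $v\ge\zeta$, estimation loses at most $\frac25\eta v$. It remains to show that some tree on $V$ has cost at most $\mathrm{opt}(A)+\frac35\eta v$.

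*The core of a leaf.* Let $T$ be optimal. A leaf $\ell$ of $T$ is described by interval conditions on at most $d$ distinct features. Leaves of probability zero contribute nothing below, and we ignore them.

Start from $C=A$. As long as some unused condition of $\ell$ concerns a feature in $J(C)$, impose it on $C$. Call the final cell $C$ the *core* of $\ell$, and write $\ell=C\cap E$, where $E$ collects the unused conditions.

All imposed conditions concern features in $V$. The features in $E$ have scores at most $p$ on $C$, and by independence they have the same law on $C$ as on $A$. Lemma 1 therefore gives
$$\big|\nu_a(C\cap E')-\nu_a(C)P(E')\big|\le\omega\,\nu_a(C)\tag{4}$$
for every action $a$ and every event $E'$ that depends only on the features in $E$.

*Removing the other features.* Call $\ell$ *light* if $\nu_{a_0}(\ell)<\beta v$, and *heavy* otherwise. First relabel all light leaves with $a_0$. This adds at most $2^d\beta v=\eta v/4$ to the cost.

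Next, fix the features outside $V$ to an independent random draw. This gives a random tree of depth at most $d$ that splits only on $V$. Consider a leaf with action $a$, and write $E=E_{\rm in}\cap E_{\rm out}$ according to whether the conditions concern features in $V$. Its expected contribution to the new cost is $\nu_a(C\cap E_{\rm in})P(E_{\rm out})$. Two applications of (4), with $P(E)=P(E_{\rm in})P(E_{\rm out})$, give
$$\nu_a(C\cap E_{\rm in})P(E_{\rm out})-\nu_a(\ell)\le2\omega\,\nu_a(C).\tag{5}$$

For a light leaf we have $a=a_0$ and $\nu_a(C)\le v$. These leaves therefore add at most $2^{d+1}\omega v\le\eta v/32$ in total.

For a heavy leaf, (4) applied to $a_0$ gives
$$\beta v\le\nu_{a_0}(\ell)\le v\,(P(E)+\omega),$$
so $P(E)\ge\beta-\omega$. Applying (4) to the leaf's own action then gives
$$\nu_a(\ell)\ge(\beta-2\omega)\,\nu_a(C)\ge\tfrac\beta2\,\nu_a(C).$$
The right-hand side of (5) is thus at most $\frac\eta4\nu_a(\ell)$. The heavy leaves add at most $\frac\eta4\mathrm{opt}(A)\le\eta v/4$ in total.

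The expected increase is at most $(\frac14+\frac1{32}+\frac14)\eta v<\frac35\eta v$, so some draw gives the required tree. ∎

### B.3 Continuous Features

By applying their distribution functions, we may assume that the continuous features are uniform on $[0,1]$. We distinguish the same two cases as in Section 4.1.

*If (2) fails,* let $w=\lceil\log_2(2^{d+2}/\delta)\rceil$, which is at most $\mathrm{poly}(d,1/\varepsilon)$. Rounding the thresholds of a depth-$d$ tree to multiples of $2^{-w}$ changes its output on mass at most $\delta/4$, and its objective by at most $\delta/2$. The rounded tree is computed by a tree of depth $dw$ on the binary features and the first $w$ binary digits of the continuous ones. These bits are independent.

Apply Theorem 1 to the bits, with $dw$ and $\delta/2$ in place of $d$ and $\delta$. To simulate a query, draw the unspecified digits uniformly and query the resulting cell. Finally, replace each split on a digit by at most $w$ levels of threshold splits. The depth remains $\mathrm{poly}(d,1/\varepsilon)$.

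*If (2) holds,* we discretize before each call to Lemma 4. On the current cell $A$, cut each continuous feature into $N=O(2^d/\eta)$ intervals, each of mass at most $\eta2^{-d-1}$ under every $Q^A_{g_a}$. These marginals have no atoms, so empirical quantiles from polynomially many draws achieve this with the required probability.

Take any tree of depth at most $d$. Replace each continuous split by two splits, at the ends of the interval that contains its threshold. Inputs inside the interval receive the cheapest action $a_0$, and the others continue as before. The new tree has depth at most $2d$, and its cost is larger by at most $2^d\cdot\eta2^{-d-1}v(A)=\eta v(A)/2$.

The discretized features are independent. Lemma 4, with $2d$ and $\eta/2$ in place of $d$ and $\eta$, therefore finds a tree of cost at most $\mathrm{opt}(A)+\eta v(A)$. The rest of Section 4.1 applies with total depth $2d^3$ and failure probability $2^{-2d^3-9}$ per call. ∎

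## C Supplement to Section 5

### C.1 Proof of Theorem 3

Given a graph on $N$ vertices, set $\ell=\log N$, $d=\lceil\ell^3\rceil$ and $w=\lceil C\log\ell\rceil$, where $C$ is a large constant depending on $c$. Let $M$ be the least power of two that is at least $N^w$, and let $\delta=1/M$. For large $N$, the returned tree has depth at most $D=\ell^{4c}<N$.

*The black box.* Use one feature $x_i\in\{-1,1\}$ for each vertex, and define
$$q(x)=\sum_{w\text{-cliques }I}\ \prod_{i\in I}x_i.$$
Encode a number $z\in\{1,\dots,2M\}$ by letting each of its bits be the parity of a separate block of $N$ further features. Let $b$ predict the first class exactly when $z\le M+q(x)$. One evaluation takes time $N^{O(w)}$.

On a leaf $A$ of depth less than $N$, the number $z$ is uniform and independent of $x$. The first class then has probability $\frac12+q_A/(2M)$, where $q_A$ is the sum of the terms of $q$ whose variables are all fixed on $A$. Since deferring costs $\frac12$, the best action on $A$ costs
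$$\frac12-\frac{|q_A|}{2M}.$$

*Graphs with a clique.* Consider the tree that reads the $d$ vertices of a clique. Then $q_A$ is a polynomial of degree $w$ in their values, with second moment $\binom dw$. Every polynomial $f$ of degree $w$ on the uniform cube satisfies $\|f\|_1\ge e^{-w}\|f\|_2$ (O'Donnell, 2014, Theorem 9.22). Hence
$$\Phi^*_\lambda\le\frac12-\frac{k_1}{2M},\qquad k_1=e^{-w}(d/w)^{w/2}.$$

*Random graphs.* Call a vertex of a set $V$ *dense* if it has more than $\frac34|V|$ neighbors in $V$. Let $t=\lceil72\ell\rceil$. We claim that, with probability $1-o(1)$, every set has at most $4t$ dense vertices.

This is trivial if $u=|V|<4t$. Otherwise, any $t$ dense vertices send at least $t(\frac34u-t)\ge\frac23t(u-t)$ edges to the rest of $V$. By Hoeffding's inequality, this has probability at most $e^{-t(u-t)/18}\le N^{-3u}$. There are at most $N^{2u}$ choices of the two sets, so a union bound proves the claim.

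Now count the $w$-cliques within any set of at most $D$ vertices. Choose their vertices one at a time, each from the common neighborhood of the earlier ones within that set. A dense vertex of this neighborhood can be chosen in at most $4t$ ways. Any other vertex can be chosen in at most $D$ ways, and it shrinks the neighborhood to at most $\frac34$ of its size. The latter can happen at most $h=1+\log_{4/3}D$ times. So there are at most
$$k_0=2^w(4t)^wD^h$$
cliques. It follows that $|q_A|\le k_0$ on every leaf, and every tree of depth at most $D$ has objective at least $\frac12-k_0/(2M)$.

*Distinguishing the two.* We have $D^h=\exp(O(\log^2\ell))$, where the constant depends only on $c$. Therefore
$$\frac{k_1}{k_0}\ge\Big(\frac{\sqrt\ell}{O(\sqrt w)}\Big)^w\exp\big(-O(\log^2\ell)\big),$$
which tends to infinity if $C$ is large enough. In particular $k_1\ge k_0+10$ for large $N$. Allowing for the additive error $\delta=1/M$, the objective of the returned tree differs by at least $4/M$ between the two cases.

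Evaluating the tree on $O(M^2)$ random inputs estimates its objective to within $1/M$ with probability $0.99$. This distinguishes the cases in total time $N^{O(w)}=N^{O(\log\log N)}$. ∎

### C.2 Proof of Proposition 4

Take $n=2^D$ independent features with $P(X_j=0)=u_j$, where $u_n=1/100$ and $u_j=u_{j+1}^3$. Define
$$r_0=\tfrac12,\qquad\lambda_j=u_jr_{j-1},\qquad r_j=u_j\lambda_j,\qquad\delta=r_n.$$
Let $I$ be the largest index with $X_I=1$, or $0$ if there is none. Given $X$, let $Y=1$ with probability $r_I$ and $Y=2$ otherwise. Let $B=Y$.

At price $\lambda_j$, consider the stump that predicts $2$ if $X_j=1$ and defers otherwise. Its objective is at most $r_j+\lambda_ju_j=2\lambda_ju_j$. Hence
$$2\Phi^*_{\lambda_j}+\delta\le5\lambda_ju_j.$$

A tree of depth $D$ has fewer than $n$ splits, so it ignores some feature $j$. The event that $X_k=0$ for all $k>j$ has probability $\prod_{k>j}u_k\ge\sqrt{u_j}\ge10u_j$. On this event, and given all features other than $j$, the probability of $Y=1$ lies between $u_jr_{j-1}=\lambda_j$ and $\frac12$. Every action then costs at least $\lambda_j$. So every labeling of the tree has objective at least $10\lambda_ju_j$ at price $\lambda_j$, which violates (1). ∎
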